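# Spare neurons and the long-time exponents of sigmoidal autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

A sigmoidal autoencoder on Gaussian data can only reach the PCA error by sending its decoder weights to infinity. With one neuron per principal component, Refinetti & Goldt measured their growth as $t^\delta$ with $\delta\simeq1/6$. Here, we ask what any further neurons do. For gradient flow with $K$ erf neurons on data of rank $M\le K$, we prove that every trajectory which leaves the last PCA plateau obeys a power law, with error of order $t^{2\delta-1}$ and the sharp bounds $1/(4\lfloor K/M\rfloor+2)\le\delta\le1/6$. For a single spike, almost every trajectory has $\delta\in\{1/6,1/10,\dots,1/(4K+2)\}$, and each of these values occurs on an open set of initial conditions. The exponent is thus selected by the initialisation, and neurons can accelerate learning by assembling into finite-difference stencils that cancel their own non-linearity.

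## 1 Introduction

A shallow autoencoder with a linear decoder cannot reconstruct its inputs better than PCA (Bourlard & Kamp, 1988). Refinetti & Goldt (2022) described how a sigmoidal autoencoder approaches this bound. After aligning with the principal subspace, the encoder shrinks into the linear region of the activation function, and the decoder grows to compensate. From simulations and an ansatz with one neuron per spike, they found that the weights scale as $t^{\pm\delta}$ with $\delta\simeq1/6$.

What happens when there are more neurons than spikes? A linear autoencoder has no use for them. In a sigmoidal autoencoder, one neuron could cancel the distortion introduced by another. How many spare neurons does this take, does training find such cancellations, and which exponents can replace $1/6$?

Other analyses of non-linear autoencoders exclude this regime by tying the weights (Nguyen, 2021) or fixing the scale of the encoder (Shevchenko et al., 2023; Conde Mendes et al., 2026). Pashakhanloo & Zavatone-Veth (2026) study a drift of the layer scales in undercomplete linear autoencoders. Tinaz et al. (2026) study how ReLU networks learn a linear map, which they can represent with finite weights. To our knowledge, the dependence of the long-time exponent on the width has not been considered.

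We describe the model in Section 2. Our contributions are the following.

1. We determine the order of the smallest error attainable with a decoder of given norm. Its exponent is a staircase in $K/M$ (Section 3.2).
2. We prove, without an ansatz, that training ends in a power law, and we find the extreme values of its exponent. The value $1/6$ is the only one if and only if $K<2M$ (Section 3.3).
3. We show that the exponents are quantised, unconditionally for one spike and under a condition on the encoder for several (Section 3.4).
4. We show that different exponents coexist on open sets of initial conditions (Section 3.5).

Complete proofs are in the appendices.

## 2 Setup

**Architecture.** The autoencoder has $K$ hidden neurons and untied weights,
$$\hat x=\sum_{k=1}^K v_k\,g(w_k\cdot x),\qquad g(\lambda)=\operatorname{erf}(\lambda/\sqrt2).$$
We collect the weights in $\theta=(V,W)$ and write $|\cdot|$ for Euclidean and Frobenius norms. Throughout, $R=|V|$ and $r=|\theta|$. The population error is $L=\mathbb E|x-\hat x|^2$.

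**Data model.** We use the noiseless spiked model. In the eigenbasis of the covariance,
$$x=Sz\in\mathbb R^D,\qquad z\sim\mathcal N(0,I_M),\qquad S=\begin{pmatrix}\Omega^{1/2}\\0\end{pmatrix},$$
where $\Omega$ is diagonal with entries $\rho_1\ge\dots\ge\rho_M>0$. The last PCA plateau lies at $L=\rho_M$. Encoder components orthogonal to the spikes neither move nor affect the output, so we take $w_k\in\mathbb R^M\subset\mathbb R^D$, while $v_k\in\mathbb R^D$. We assume $K\ge M$ and set
$$P=\lfloor K/M\rfloor .$$
Constants may depend on $K$, $D$ and $\Omega$, and in statements about a trajectory, on that trajectory.

**Training.** We study the gradient flow $\dot\theta=-\nabla L$. After dividing their inputs and decoder weights by $\sqrt D$ and rescaling time, this is the mean drift of the online SGD of Refinetti & Goldt without weight decay. Since $\int_0^\infty|\dot\theta|^2\le L(0)$, the flow exists for all $t\ge0$ and $r=O(\sqrt t)$.

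## 3 Results

### 3.1 The error is a sum of squared moments

We map each encoder vector into the open unit ball and form the moments of the neurons,
$$u_k=\frac{\Omega^{1/2}w_k}{\sqrt{1+w_k^\top\Omega w_k}},\qquad F_j=\sum_k v_k\otimes u_k^{\otimes(2j+1)} .$$
The standard Gaussian integrals (Saad & Solla, 1995) are
$$\mathbb E[z\,g(w_k\cdot x)]=\sqrt{2/\pi}\,u_k,\qquad \mathbb E[g(w_k\cdot x)g(w_l\cdot x)]=\tfrac2\pi\arcsin(u_k\cdot u_l).$$
Write $\frac2\pi\arcsin y=\sum_{j\ge0}\gamma_jy^{2j+1}$, so that $\gamma_j\asymp(j+1)^{-3/2}$, and put $\bar S=S/\sqrt{\gamma_0}$. Then
$$L=\sum_{j\ge0}L_j,\qquad L_0=\gamma_0|F_0-\bar S|^2,\qquad L_j=\gamma_j|F_j|^2\quad(j\ge1).\tag{1}$$
The term $L_j$ is the squared norm of the part of the residual $\hat x-x$ with Hermite degree $2j+1$.

The *rescaling* $(v_k,u_k)\mapsto(v_k/s,\,su_k)$ multiplies $F_j$ by $s^{2j}$. We call a configuration with
$$F_0=\bar S,\qquad F_1=\dots=F_{p-1}=0$$
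a *stencil of order $p$*. Rescaling a stencil makes its error $O(R^{-4p})$.

### 3.2 Spare neurons improve the exponent only in complete sets

**Theorem 1.** *As $R\to\infty$, we have $\inf\{L:|V|\le R\}\asymp R^{-4P}$.*

The upper bound uses $P$ neurons per spike as a central-difference formula. Such formulas are a classical tool in approximation by sigmoidal networks (Pinkus, 1999). The lower bound shows that the remaining $K-PM$ neurons cannot improve the exponent, even if they are shared between spikes, merge, or live on different scales.

### 3.3 Training ends in a power law

**Theorem 2.** *Suppose that $L<\rho_M$ at some time. Then there are $C>0$ and $\delta$ such that, as $t\to\infty$,*
$$|V|\sim Ct^\delta,\qquad L\sim\frac{\delta^2}{1-2\delta}\,\frac{|V|^2}{t},\qquad \frac1{4P+2}\le\delta\le\frac16 .\tag{2}$$
*The exponent lies in a finite set of rationals that does not depend on the trajectory. Each value $1/(4p+2)$ with $1\le p\le P$ occurs, and $1/(4P+2)$ occurs on a non-empty open set of initial conditions.*

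For $M\le K<2M$, the error therefore always decays as $t^{-2/3}$. The law $t^{-4/5}$ appears at exactly $K=2M$, the law $t^{-6/7}$ at $K=3M$, and so on.

**Derivation: a sketch.** The points where $r|\nabla L|/L$ is bounded lie in finitely many bands $L\asymp r^{-\ell}$. A trajectory can only cross these bands downwards, and Theorem 1 forces it to stop in one of them. There it moves almost radially, which gives $\delta=1/(\ell+2)$. This step adapts the method of characteristic exponents of Kurdyka et al. (2000), which was used at infinity by Grandjean (2007) and Ji & Telgarsky (2020).

That method does not say what $\ell$ is. To find it, we normalise the residual, pass to a limit, and test the gradient against the rescaling. The result is
$$\delta=\frac1{2\bar n},$$
where $\bar n$ is the mean Hermite degree of the limiting residual. Its linear part vanishes, so $\bar n\ge3$.

### 3.4 The exponents are quantised

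A mean degree could take any value. In the following cases, the residual must concentrate on a single degree.

**Theorem 3.** *In the setting of Theorem 2, suppose that $M=1$, or that $|V||W|$ stays bounded. Then there is an integer $1\le p\le P$ such that*
$$\delta=\frac1{4p+2},\qquad L\asymp t^{-2p/(2p+1)},\qquad \frac1t\int_0^t\frac{L_p}{L}\to1 .$$
*For $M=1$, the hypothesis of Theorem 2 holds for almost every initial condition.*

### 3.5 Slow and fast laws coexist

**Theorem 4.** *For all $M$ and $p$ there is a $K_0$, equal to $p$ when $M=1$, with the following property. If $K\ge K_0$ and $\Omega$ is sufficiently close to a given positive multiple of the identity, then on a non-empty open set of initial conditions*
$$|V|\asymp t^{1/(4p+2)},\qquad |W|\asymp t^{-1/(4p+2)},\qquad L\asymp t^{-2p/(2p+1)} .$$

For equal spikes, the encoder vectors in our construction stay near $p$ concentric, shrinking spheres. The decoder vectors are nearly parallel and antiparallel to them on alternate spheres. The case $p=1$ shows that the slow law $t^{-2/3}$ persists at arbitrarily large width.

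For one spike, Theorems 3 and 4 classify the exponents completely. Under any initialisation with a positive density, $\delta$ is a random variable whose support is exactly $\{1/6,1/10,\dots,1/(4K+2)\}$.

**Relation to over-parametrised students.** In teacher-student problems, spare neurons can slow exponential convergence to a power law (Richert et al., 2022; Xu & Du, 2023). Here they make faster laws available. The closest mechanism we know is that of Martinelli et al. (2025), whose neurons merge with diverging output weights and implement a derivative of the activation function.

## 4 Scope of the results

The theorems concern population gradient flow with the erf activation and Gaussian inputs. They do not cover SGD noise, and a noise bulk of positive variance would raise the rank $M$ to $D$. We do not estimate the probabilities of the different exponents. For $M\ge2$ and $K\ge2M$, we leave open whether trajectories with unbounded $|V||W|$ can have exponents between the values $1/(4p+2)$.

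## A Statics: proof of Theorem 1

**Upper bound.** For $0<b_1<\dots<b_p$, let $\omega_i=\prod_{l\ne i}b_l^2/(b_l^2-b_i^2)$. Lagrange interpolation at the nodes $b_i^2$, evaluated at zero, gives
$$\sum_i\omega_ib_i^{2j}=\begin{cases}1&j=0,\\0&0<j<p,\\(-1)^{p-1}\prod_ib_i^2&j=p.\end{cases}\tag{A.1}$$
Take $p=P$ and $b_i=i$. For each basis vector $e_m$ of $\mathbb R^M$ and each $i\le P$, use a neuron with $u=\varepsilon i\,e_m$ and $v=\omega_i\bar Se_m/(\varepsilon i)$. Set the other neurons to zero. This is a stencil of order $P$ with $|F_j|\le C(P\varepsilon)^{2j}$. Hence $L=O(\varepsilon^{4P})$, while $r\sim R\asymp1/\varepsilon$.

**Lower bound.** Let $|V|\le R$ with $R\ge1$, and let $s_0$ be the smallest singular value of $\bar S$. We may assume $|F_0-\bar S|\le s_0/4$, since otherwise $L$ is bounded below. Put $a_k=|u_k|^2$ and, for $\tau>0$,
$$A_j=\sum_ka_k^j\,v_ku_k^\top,\qquad H(\tau)=\sum_k\frac{a_k}{\tau+a_k}\,v_ku_k^\top .$$
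The matrix $A_j$ is a contraction of $F_j$, so $|A_j|\le C\sqrt L$ for $1\le j\le P$. Moreover,
$$|H(\tau)-F_0|\le\sum_k|v_k|\frac{\tau\sqrt{a_k}}{\tau+a_k}\le\tfrac12R\sqrt{K\tau}.$$
For $\tau\le\tau_0=\min(1,s_0^2/4K)\,R^{-2}$, all $M$ singular values of $H(\tau)$ are therefore at least $s_0/2$.

We now count dimensions, as in matrix Padé approximation. Since $(P+1)M>K$, there is a polynomial $\zeta(a)=\sum_{i=0}^P\zeta_ia^i$ with coefficients in $\mathbb R^M$ such that $\max_i|\zeta_i|=1$ and $u_k\cdot\zeta(a_k)=0$ for every $k$. Then
$$H(\tau)\zeta(-\tau)=\sum_ka_kv_ku_k^\top\frac{\zeta(-\tau)-\zeta(a_k)}{\tau+a_k}=-\sum_{i=1}^P\sum_{j=1}^i(-\tau)^{i-j}A_j\zeta_i .$$
Thus $|\zeta(-\tau)|\le C\sqrt L$ on $(0,\tau_0]$. By equivalence of norms on polynomials of degree at most $P$, the supremum of the left side is at least $c\tau_0^P$. Hence $L\ge c'R^{-4P}$. ∎

In particular, $L>0$ everywhere, and $L\to0$ forces $R\to\infty$.

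## B Derivation of the power laws

### B.1 Slow points lie in finitely many bands

We call globally subanalytic sets and functions *definable*, and use the following facts (van den Dries, 1986; van den Dries & Miller, 1996).

- The class contains semialgebraic sets and analytic functions restricted to compact boxes. It is closed under first-order definitions.
- A definable family of non-empty sets has a definable selection.
- In a definable family of functions of one variable, each domain splits into a uniformly bounded number of points and intervals on which the function is $C^1$ and monotone.
- A definable function on a half-line has a convergent Puiseux expansion at infinity.

The arcsine is the inverse of a restricted sine, so $L$ is definable. Set
$$\Gamma=r|\nabla L|/L,\qquad h_\ell=\log(r^\ell L).$$

**Lemma B.** *(a) There are a constant $C_0$ and a finite set $\mathcal E\subset\mathbb Q$ such that every point with $\Gamma\le4P+1$ and $r$ large has $|h_\ell|\le C_0$ for some $\ell\in\mathcal E$.*

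*(b) For each rational $\ell>0$ and each $C$, there is an $\alpha>0$ such that $\ell/\Gamma\le1+L^\alpha$ at all points with $|h_\ell|\le C$ and $r$ large.*

*Proof.* (a) Let $Y_r$ be the set of values of $L$ on $\{|\theta|=r,\ \Gamma\le4P+1\}$. For $y\in Y_r$, select definably a point $\theta(r,y)$ of this set with error $y$. Split $Y_r$ into boundedly many points and intervals on which every coordinate of $\theta(r,\cdot)$ is $C^1$ and monotone. On each interval this curve has length $O(r)$, and
$$\frac1y=\partial_y\log L(\theta(r,y))\le\frac{4P+1}{r}\,|\partial_y\theta| .$$
So $\log Y_r$ has boundedly many components, each of bounded length. For large $r$, the left endpoints of the components of $Y_r$ are finitely many positive definable functions of $r$. Each is asymptotic to $cr^{-\ell}$ for some rational $\ell$.

(b) The compact set $\{|\theta|=r,\ |h_\ell|\le C\}$ is either empty for all large $r$ or non-empty for all large $r$. In the second case, select definably a minimiser $\theta(r)$ of $\Gamma$ on it. Differentiating Puiseux expansions gives, for some $\beta>0$,
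$$|\theta'(r)|=1+O(r^{-\beta}),\qquad r\frac{d}{dr}\log L(\theta(r))=-\ell+O(r^{-\beta}).$$
The second quantity has modulus at most $\Gamma|\theta'|$. So $\Gamma\ge\ell-O(r^{-\beta})$, and $L\asymp r^{-\ell}$ gives the claim. ∎

### B.2 Motion through the bands

On a non-stationary trajectory we use the clock $\sigma=-\log L$. For $\ell>0$,
$$\frac{dh_\ell}{d\sigma}\le\frac\ell\Gamma-1,\qquad \frac{dt}{d\sigma}=\frac{r^2}{L\Gamma^2}.\tag{B.1}$$
Fix $0<\ell\le4P$ and a level $c$ with $|c|>C_0$. Since $h_{\ell'}-h_\ell=(\ell'-\ell)\log r$, the set $\{h_\ell=c\}$ misses all bands of Lemma B(a) when $r$ is large. There $\Gamma>4P+1$, so *this level can only be crossed downwards*.

Suppose now that $L\to0$. If $\Gamma>4P+1$ at all late times, then $h_{4P+1}$ would eventually decrease, contradicting Theorem 1. So for some $\ell\in\mathcal E$, we have $|h_\ell|\le C_0$ at arbitrarily late times. Here $\ell>0$ because $L\to0$, and $\ell\le4P$ by Theorem 1. After such a time, the trajectory cannot cross the level $C_0+1$. It cannot cross $-C_0-1$ either, since it could not return. Hence $h_\ell$ is bounded.

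By Lemma B(b), eventually
$$\frac{dh_\ell}{d\sigma}\le\frac\ell\Gamma-1\le e^{-\alpha\sigma}.\tag{B.2}$$
It follows that $h_\ell$ converges, and that $\ell/\Gamma-1$ is bounded and absolutely integrable in $\sigma$. We insert $r^2/L=e^{2h_\ell/\ell}e^{(1+2/\ell)\sigma}$ into (B.1) and integrate, obtaining $t\sim r^2/(\ell(\ell+2)L)$. With $\delta=1/(\ell+2)$, this reads
$$r\sim Ct^\delta,\qquad L\sim\frac{\delta^2}{1-2\delta}\frac{r^2}t .\tag{B.3}$$

## C The residual at long times

### C.1 A balance law

Let $J=\sum_jjL_j$. Extend $\Omega^{-1}$ by zero to $\mathbb R^D$, and define
$$\Lambda=\sum_k\Big(\tfrac12v_k^\top\Omega^{-1}v_k-\tfrac12w_k^\top\Omega^{-1}w_k-\tfrac14|w_k|^4\Big).$$
In the coordinates $(v,u)$, the vector field $-\nabla\Lambda$ is $\mathrm dv_k=-\Omega^{-1}v_k$, $\mathrm du_k=\Omega^{-1}u_k$. This follows by differentiating $\Omega^{1/2}w=u/\sqrt{1-|u|^2}$.

The field acts on $F_j$ by a diagonal operator with eigenvalues at least $(2j+1)/\rho_1-1/\rho_M$. For $j=0$, this operator annihilates $\bar S$. Since $\dot\Lambda=-\nabla\Lambda\cdot\nabla L$, equation (1) gives
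$$\dot\Lambda\ge\frac4{\rho_1}J-2\Big(\frac1{\rho_M}-\frac1{\rho_1}\Big)L .\tag{C.1}$$
Integrating, we find
$$|W(t)|^4+\int_0^tJ\le C\Big(1+R(t)^2+\int_0^tL\Big).\tag{C.2}$$

### C.2 Limits of the normalised residual

Define $\Delta_0=(F_0-\bar S)/\sqrt L$ and $\Delta_j=F_j/\sqrt L$ for $j\ge1$. On such sequences of tensors, set
$$\langle\Delta,\Delta'\rangle=\sum_j\gamma_j\,\Delta_j\cdot\Delta'_j,\qquad(\mathsf N\Delta)_j=j\Delta_j,\qquad\|\Delta\|_1^2=\langle\Delta,(1+\mathsf N)\Delta\rangle .$$
Then $\|\Delta\|=1$ and $\|\Delta\|_1^2=1+J/L$. Sets bounded in $\|\cdot\|_1$ are relatively compact for $\|\cdot\|$.

**Lemma C.** *Let $\ell\ge0$. Consider a sequence of weights with $R$ bounded away from zero and*
$$J=O(L),\qquad \frac RL\nabla L+\frac\ell R\,(V,0)\to0 .\tag{C.3}$$
*Along a subsequence, $\Delta$ converges to a unit vector $\Delta^*$, and:*

1. *$\ell=4\langle\Delta^*,\mathsf N\Delta^*\rangle$.*
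2. *If $L\to0$, then $\Delta^*_0=0$.*
3. *If $L\to0$ and $M=1$, then exactly one $\Delta_j^*$ is non-zero.*

*Proof.* We pass to subsequences freely.

**Splitting into clusters.** Assume that each $u_k$ converges. By the symmetry $(v_k,w_k)\mapsto-(v_k,w_k)$, we may assume that no two non-zero limits are opposite. Cluster $c$ consists of the neurons with $u_k\to c$. We always include the cluster $0$, even if it is empty. Let $\mu_c=\lim R^{-2}\sum_{k\in c}|v_k|^2$, so that $\sum_c\mu_c=1$.

The entries of the $\Delta_j$ are the values on monomials of a linear map on odd polynomials,
$$\Delta(\phi)=L^{-1/2}\Big(\sum_kv_k\phi(u_k)-\bar S\,\nabla\phi(0)\Big).$$
Write $\Delta=\sum_c\Delta^c$ by splitting the sum over neurons and assigning the last term to cluster $0$.

An even polynomial $\chi$ acts by $(\chi\Delta)(\phi)=\Delta(\chi\phi)$. For a quadratic monomial, $(\chi\Delta)_j$ is a slice of $\Delta_{j+1}$. Since $\gamma_j\le6\gamma_{j+1}$, polynomials of bounded degree and bounded coefficients act with bounded norm for $\|\cdot\|_1$.

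Choose a quadratic form $q$ with distinct values at the points $c$. Consider the function equal to one near $q(c)$ and to zero near the other values. Let $\pi_c$ be its Hermite interpolant at the nodes $0,q(u_1),\dots,q(u_K)$. The function is holomorphic near the limiting nodes, so its divided differences, and hence the coefficients of $\pi_c$, stay bounded. Thus $\Delta^c=(\pi_c\circ q)\Delta$ is bounded in $\|\cdot\|_1$. We may assume that it converges in $\|\cdot\|$ to some $\Delta^{c*}$.

**Clusters with $|c|<1$.** For a complex unit vector $\xi$, the sequence $j\mapsto\Delta^c((\xi\cdot u)^{2j+1})$ satisfies a linear recurrence with characteristic roots $(\xi\cdot u_k)^2$, $k\in c$, and an extra root $0$ if $c=0$. The roots stay in a disc of radius less than one, and the initial values are bounded. So the sequence decays geometrically, uniformly in $\xi$ and along our sequence of weights.

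Its mean square over uniform $\xi$ is $|\Delta_j^c|^2/\binom{2j+M}{M-1}$. Hence $|\Delta_j^c|$ also decays geometrically and uniformly. We may therefore take limits in pairings that carry polynomial weights in $j$.

**Clusters with $|c|=1$.** Fix a monomial $\phi$ of degree $2j+1$. The sequence $i\mapsto\Delta^c(\phi\,(c\cdot u)^{2i})$ satisfies a recurrence whose roots $(c\cdot u_k)^2$ tend to one. Its limit is therefore a polynomial in $i$, of norm at most $|\Delta^{c*}_{i+j}|$.

As $\|\Delta^{c*}\|_1<\infty$ and $\sum_ii\gamma_i=\infty$, we have $\liminf_i|\Delta_i^{c*}|=0$. So the polynomial vanishes, and $\Delta^{c*}=0$.

**Testing the gradient.** By (C.3), any variation $(\mathrm dV,\mathrm dW)$ of norm $O(R)$ satisfies
$$2\big\langle\Delta,\mathrm dF/\sqrt L\big\rangle=-\ell\,V\cdot\mathrm dV/R^2+o(1).\tag{C.4}$$
On a cluster with $|c|<1$, bounded variations of $u_k$ are admissible. Apply (C.4) first with $\mathrm dv_k=-v_k$, $\mathrm du_k=u_k$ on one cluster, and then with $\mathrm dv_k=-v_k$ alone:
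$$4\langle\Delta^*,\mathsf N\Delta^{c*}\rangle=\ell\mu_c\quad(|c|<1),\qquad-2\langle\Delta^*,\Delta^{c*}\rangle=\ell\mu_c\quad(c\ne0).\tag{C.5}$$
For $|c|=1$, the second identity gives $\ell\mu_c=0$, so the first holds there too. Summing it over all clusters proves claim 1.

Next take $\mathrm dv_k=Bv_k$ for all $k$, with $B$ a fixed $D\times D$ matrix. Then (C.4) gives $\Delta_0\cdot B\bar S=O(\sqrt L)$. Since $B\bar S$ is an arbitrary $D\times M$ matrix, claim 2 follows.

**One spike.** Let $M=1$ and $\Psi(a)=\sum_j\gamma_j\Delta_j^*a^j$. Consider a cluster with $\Delta^{c*}\ne0$, so that $|c|<1$. In the limit, its recurrence has the single root $c^2$. Hence
$$\Delta^{c*}\big(u\,\phi(u^2)\big)=\sum_{i=0}^dy_i\,\phi_i,\qquad y_i\in\mathbb R^D,\quad y_d\ne0,$$
where $\phi_i$ is the $i$th Taylor coefficient of $\phi$ at $c^2$. We define $\Psi_i$ in the same way.

For $m\ge1$, the variation $\mathrm dv_k=(u_k^2-c^2)^mBv_k$ on this cluster is $o(R)$. So (C.4) gives $\sum_{i\ge m}(By_i)\cdot\Psi_{i-m}=0$ for every $B$. Taking $m=d,d-1,\dots,1$ in turn, we obtain
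$$\Psi_0=\dots=\Psi_{d-1}=0,\qquad\langle\Delta^*,\Delta^{c*}\rangle=y_d\cdot\Psi_d .\tag{C.6}$$

We show that this pairing vanishes when $c\ne0$.

- If $d\ge1$, use $\mathrm du_k=u_k(u_k^2-c^2)$. This pairs the $y_i$ with the Taylor coefficients of $(a-c^2)(\Psi+2a\Psi')$, and gives $2c^2d\;y_d\cdot\Psi_d=0$.
- If $d=0$, use $\nabla_{v_k}L=2\sqrt L\sum_j\gamma_j\Delta_ju_k^{2j+1}=O(L/R)$. This gives $\Psi(c^2)=0$.

By (C.5), we also have $\langle\Delta^*,\mathsf N\Delta^{c*}\rangle=0$ for all $c\ne0$.

It follows that $\langle\Delta^*,\Delta^{0*}\rangle=1$. Let $d$ now refer to cluster $0$. Then $\Delta^{0*}$ is supported on $j\le d$, whereas $\Delta^*$ is supported on $j\ge d$ by (C.6). Consequently
$$\langle\Delta^*,\mathsf N\Delta^*\rangle=\langle\Delta^*,\mathsf N\Delta^{0*}\rangle=d .$$
The probability weights $\gamma_j|\Delta_j^*|^2$ live on $j\ge d$ and have mean $d$, which proves claim 3. ∎

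### C.3 Proof of Theorem 2

**The error tends to zero.** Suppose instead that $L\to L_\infty\in(0,\rho_M)$. Then $R$ is eventually bounded away from zero, and $R^2=O(t)$. By (C.2), $\int_t^{2t}J=O(t)$, while $\int_t^{2t}|\nabla L|^2\to0$. Markov's inequality gives times tending to infinity at which (C.3) holds with $\ell=0$.

By Lemma C, $\Delta_j^*=0$ for $j\ge1$. The limit $F_0^*$ of $F_0$ satisfies $\gamma_0|F_0^*-\bar S|^2<\rho_M$, so it has rank $M$. The variation $\mathrm dv_k=Bv_k$ in (C.4) gives $\Delta_0^*\cdot BF_0^*=0$ for all $B$. Hence $\Delta^*=0$, a contradiction.

**The motion is radial at most times.** Now (B.3) applies, with $\ell\in\mathcal E$ and $0<\ell\le4P$. It gives $\int_0^tL=O(r^2)$, so (C.2) yields
$$|W|=O(\sqrt r),\qquad R\sim r,\qquad\frac1t\int_t^{2t}\frac JL=O(1).$$
Integration by parts gives
$$\int_t^{2t}\Big|\dot\theta-\frac{\delta\theta}s\Big|^2ds=L(t)-L(2t)-\delta\Big[\frac{r^2}s\Big]_t^{2t}-(\delta-\delta^2)\int_t^{2t}\frac{r^2}{s^2}\,ds .$$
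By (B.3) the leading terms cancel, leaving $o(t^{2\delta-1})$. We also have $L/R\asymp t^{\delta-1}$ and $\delta/t\sim\ell L/R^2$. So the second expression in (C.3) tends to zero in mean square over $[t,2t]$. By Markov's inequality:

(∗) *Given $t_n\to\infty$ and subsets of $[t_n,2t_n]$ of relative measure bounded below, one can choose a time in each so that (C.3) holds.*

Claims 1 and 2 of Lemma C now give $\ell\ge4$. This proves (2).

**The exponents occur.** Choose $C_1>C_0$ such that the stencils of Appendix A have $h_{4P}<C_1$ for small $\varepsilon$. For small $\epsilon<\rho_M$, the set $\{L<\epsilon,\ h_{4P}<C_1\}$ is open and non-empty. It is forward invariant, because the level $C_1$ can only be crossed downwards. Its trajectories have $\ell\ge4P$, hence $\ell=4P$.

For $p<P$, apply this to $pM$ neurons and start the others at $v_k=w_k=0$, where they remain. ∎

### C.4 Proof of Theorem 3

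Take any sequence of times from (∗). If $M=1$, the limit $\Delta^*$ has a single non-zero component by Lemma C.

If instead $|V||W|$ is bounded, then $|F_j|=O(R^{-2j})$ for each $j$. Since $L\asymp R^{-\ell}$, the limit $\Delta^*$ is supported on $4j\le\ell$. The mean of $4j$ is $\ell$, so again there is a single component.

In both cases its index is $p=\ell/4$, which is therefore an integer. By (∗), for each $\epsilon>0$ the fraction of $[t,2t]$ on which $L_p<(1-\epsilon)L$ tends to zero. This gives the time average.

It remains to treat trajectories with $M=1$ and $L\ge\rho_1$ at all times. Along them,
$$\tfrac12\tfrac d{dt}R^2=-(L-\rho_1)-\mathbb E|\hat x|^2\le0 ,$$
and $\Lambda$ is non-decreasing by (C.1). So $\theta$ is bounded. By Łojasiewicz's theorem on bounded analytic gradient flows, it converges to a critical point.

At that point (C.1) gives $J=0$. The output is then both linear and bounded in $z$, so it vanishes. Now $\nabla_{v_k}L=-2\sqrt{\gamma_0}\,Su_k$ forces $W=0$. In the plane spanned by $w_1$ and the spike coordinate of $v_1$, the Hessian has one zero diagonal entry and off-diagonal entry $-2\sqrt{\gamma_0}\rho_1$. It therefore has a negative eigenvalue.

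For a $C^1$ map with everywhere invertible derivative, the initial points whose orbits converge to a fixed point with an expanding eigenvalue form a null set (Lee et al., 2019). Applying this to the time-one map completes the proof. ∎

## D Trapping regions: proof of Theorem 4

In this appendix, stencils may have arbitrary $u_k\in\mathbb R^M$. The *shape* of $\theta$ is the configuration $(v_k/R,Ru_k)_k$. The cost $\Phi=|V|^{2p}|F_p|$ is invariant under rescaling. We first construct stencils that minimise it locally, using a polynomial as a dual certificate, and then show that they trap the flow.

### D.1 Choosing the radii

Fix positive integers with $n_1+\dots+n_p=K$. Over $\nu\in\mathbb R^p$ and $0<b_1<\dots<b_p$, minimise $G=\sum_in_i\nu_i^2$ subject to
$$\sum_in_i\nu_ib_i^{2j+1}=c_j\quad(0\le j\le p),\qquad(c_0,\dots,c_p)=(1,0,\dots,0,(-1)^{p-1}).$$
By (A.1), the constraints say that $\nu_i=\omega_i/(n_ib_i)$ and $\prod_ib_i=1$. As $\omega_1\ge1$, a bound on $G$ bounds $b_1$ below and hence $b_p$ above. It then keeps the radii apart. So a minimiser exists, and we fix one.

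The constraints have independent gradients, because a non-zero odd polynomial of degree at most $2p+1$ cannot have double zeros at all $\pm b_i$. The Lagrange multipliers thus define an odd polynomial $\psi$ of degree at most $2p+1$ with
$$\psi(b_i)=\nu_i,\qquad\psi'(b_i)=0 .$$
The points $\pm b_i$ are all the zeros of $\psi'$, and they are simple. Since $\psi(0)=0$ and the $\nu_i$ alternate in sign, each $b_i$ is a strict local maximum of $|\psi|$.

### D.2 Locally optimal stencils

Suppose first that the spikes are equal, so that $\bar S$ is $s_0$ times the inclusion of $\mathbb R^M$. With $\xi$ uniform on the unit sphere of $\mathbb R^M$, define
$$\mathcal I_j=\mathbb E\,\xi^{\otimes(2j+2)},\qquad T_j=\sum_k(v_k\cdot u_k)|u_k|^{2j}.$$
Rotational invariance gives $F_p\cdot\mathcal I_p=|\mathcal I_p|^2T_p$, so
$$|F_p|\ge|\mathcal I_p|\,|T_p| .\tag{D.1}$$

For every $n$ at least some $n_0(M,p)$, there are $n$ unit vectors whose empirical moments of orders $2,4,\dots,2p+2$ equal $\mathcal I_0,\dots,\mathcal I_p$. For $M\ge2$ this is the existence of spherical designs (Seymour & Zaslavsky, 1984). For $M=1$ it holds with $n_0=1$. Set $K_0=pn_0$ and choose all $n_i\ge n_0$.

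Give the $i$th group of neurons such directions $\xi_k$, and put
$$u_k=b_i\xi_k,\qquad v_k=Ms_0\nu_i\xi_k .$$
This *model* has $F_j=Ms_0c_j\mathcal I_j$ for $j\le p$. It is a stencil of order $p$ with $|V|=Ms_0\sqrt G$, and it attains equality in (D.1).

Let $\mathcal O$ be the open set of configurations which can be rescaled so that $T_p=Ms_0c_p$ and each $|u_k|$ lies in a small open interval around its $b_i$. Choose these intervals so that $|\psi|$ is maximal on them only at $b_i$. A stencil in $\mathcal O$, rescaled in this way, has the same $T_0,\dots,T_p$ as the model. Hence
$$Ms_0G=\sum_k\frac{v_k\cdot u_k}{|u_k|}\,\psi(|u_k|)\le|V|\Big(\sum_k\psi(|u_k|)^2\Big)^{1/2}\le|V|\sqrt G .$$
Together with (D.1), this shows that the model minimises $\Phi$ among stencils in $\mathcal O$. Equality forces $|u_k|=b_i$ and $v_k=Ms_0\nu_iu_k/b_i$, so the minimising shapes form a compact subset of $\mathcal O$. Choose a compact neighbourhood $\mathcal K\subset\mathcal O$ of this subset in the space of shapes. Then:

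(∗∗) *The minimum $\Phi_*$ of $\Phi$ over stencils in $\mathcal K$ is positive and is not attained on $\partial\mathcal K$.*

This property survives small changes of $\bar S$. Stencils in $\mathcal K$ for targets $\bar S'\to\bar S$ accumulate only at stencils for $\bar S$. Conversely, an interior minimiser yields a nearby stencil for $\bar S'$ through $v_k\mapsto Bv_k$, with $B$ near the identity and $B\bar S=\bar S'$, followed by rescaling.

### D.3 The flow cannot leave

Write $h=h_{4p}$ and $h_*=\log(\gamma_p\Phi_*^2)$. Consider any sequence of weights with shapes in $\mathcal K$, with $L\to0$ and with $h$ bounded above. Then $R\to\infty$ and $r\sim R$. The $j$th moment of the shape is $R^{2j}F_j$. By (1), every limit shape is therefore a stencil, and along the corresponding subsequence
$$\liminf h\ge\log\big(\gamma_p\Phi(\text{limit})^2\big)\ge h_* .\tag{D.2}$$
A fixed minimising shape with $R\to\infty$ has $L\to0$ and $h\to h_*$. Thus
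$$\mathcal U_\epsilon=\{\text{shape}\in\operatorname{int}\mathcal K,\ \ L<\epsilon,\ \ h<h_*+\epsilon\}$$
is open and non-empty.

Start in $\mathcal U_\epsilon$ with $\epsilon$ small. While the shape stays in $\mathcal K$, (D.2) gives $h>h_*-1$. As long as also $h\le h_*+1$, Lemma B(b) gives (B.2) with $\ell=4p$, whence
$$h\le h_*+\epsilon+\epsilon^\alpha/\alpha .$$
So $h$ cannot reach $h_*+1$ before the shape leaves $\mathcal K$.

If such trajectories reached $\partial\mathcal K$ for arbitrarily small $\epsilon$, then (D.2) would give a stencil on $\partial\mathcal K$ with $\Phi\le\Phi_*$. This contradicts (∗∗). For small $\epsilon<\rho_M$, the shape therefore stays in $\mathcal K$ for ever, and $h$ stays bounded.

Theorem 2 now gives $\delta=1/(4p+2)$. Finally, compactness of $\mathcal K$ gives $|W|=O(1/R)$, and $F_0\to\bar S$ gives the matching lower bound. ∎
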